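\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Bounded Memory Active Learning\\ from Lossless Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Questions richer than labels can reduce the cost of learning exponentially, but the learners that ask them often store a great deal of data. Hopkins, Kane, Lovett, and Moshkovitz showed that \emph{lossless sample compression} avoids this: it yields a learner that never errs, makes logarithmically many queries, and has constant memory. We give a short, self-contained proof of their theorem. Our learner cuts the stream into blocks of fixed length and keeps one point from each. One symmetry argument then shows that the probability of abstaining contracts in expectation, and Markov's inequality finishes the proof. This also saves a logarithmic factor in the number of samples and in the time spent on inference. Finally, we examine a convention that the original proof uses implicitly, namely that the choice among several valid answers to a query does not depend on the rest of the sample. Without it, we prove the theorem with constants that depend on the class, and show that this dependence is unavoidable.
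\end{abstract}

\section{Introduction}

Unlabeled data is usually cheap, while an expert's time is not. An \emph{active} learner tries to exploit this by choosing which examples to ask about. With labels alone the gain can be negligible even for halfplanes, but Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} showed that \emph{enriched} queries, such as comparisons, can restore an exponential saving. Their learner holds its whole sample in memory, and they asked when this can be avoided.

Hopkins, Kane, Lovett, and Moshkovitz (HKLM) \cite{HKLM} found a sufficient condition, lossless sample compression, and verified it for rectangles, decision trees, and halfplanes. Their proof of sufficiency passes through three theorems. The first bounds passive sample complexity by a union bound over compression sets. The second boosts this to an active learner with unbounded memory. That learner has two stopping rules, one analyzed by a Chernoff bound on successful rounds and the other by a union bound on long runs of rejected samples. The third adds compression, and handles the two labels by a race between positive and negative samples.

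In this work we reach the same conclusion from one short lemma and one recursion. The main change is that our learner never waits for a useful point. It takes one point from each block of the stream, useful or not, and it stops at a time fixed in advance.

\subsection{Main Results}

We begin informally. A set of points \emph{infers} the label of $x$ if the answers to queries on the set determine that label.

\begin{definition}[Informal Definition \ref{def:LCS}]
A class has a lossless compression scheme (LCS) of size $k$ if every set of equally labeled points has a subset of size at most $k$ that infers the same labels as the whole set.
\end{definition}

Algorithm \ref{alg} stores a set $C$ with at most $k$ points of each label. Call a point \emph{uncovered} if neither the positive nor the negative part of $C$ infers its label.

\medskip
\begin{algorithm}[H]
\textbf{Parameters:} batch size $m=4k$, block length $\ell=\lceil 2/\eps\rceil$, rounds $n=\lceil 4\ln\frac1{\eps\delta}\rceil$.\\
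Set $C=\varnothing$ and repeat $n$ times:
\begin{enumerate}
\item Read $m$ blocks of $\ell$ points. From each block keep the first uncovered point, or the last\\ point if none is uncovered. Let $S$ be the set of points kept.
\item Obtain the answers to all queries on $C\cup S$, retaining those already stored for $C$.
\item Compress the positive and negative parts of $C\cup S$ separately. Let $C$ be the union\\ of the two results, and forget everything except $C$ and its answers.
\end{enumerate}
Return the classifier that abstains on uncovered points and gives the inferred label elsewhere.
\caption{Learning from one point per block}\label{alg}
\end{algorithm}

\begin{theorem}[Informal Theorem \ref{thm:main}]
Algorithm \ref{alg} never gives a wrong label, and with probability at least $1-\delta$ it abstains on mass at most $\eps$. For a fixed class it uses $O(\log\frac1{\eps\delta})$ queries, $O(\frac1\eps\log\frac1{\eps\delta})$ time, and $O(1)$ memory.
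\end{theorem}

The formal statement matches or improves every bound of \cite[Theorem 3.5]{HKLM}, including the dependence on $k$.

One feature of the model needs care. HKLM allow a query to have several valid answers, among which an adversary chooses. Their proof treats the answers on a subsample as independent of the other sample points, and Theorem \ref{thm:main} adopts this convention explicitly. It holds automatically when answers are unique. If the adversary may instead react to the whole sample, our proof goes through with a larger batch, whose size depends on the class but not on $\eps$ or $\delta$ (Theorem \ref{thm:adaptive}). Some such loss is necessary: against this adversary, the query bound of HKLM is false if its hidden constant is absolute (Proposition \ref{prop:lower}).

Section \ref{sec:prelim} sets out the model and related work. Section \ref{sec:LCS} contains the entire proof of the main theorem. Section \ref{sec:adaptive} treats the stronger adversary, and Section \ref{sec:further} lists two questions.

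\section{Preliminaries}\label{sec:prelim}

We work in the model of \cite{HKLM}. Throughout, $k\ge1$ and $\eps,\delta\in(0,1/2]$, and all sets and functions that arise are assumed measurable.

\subsection{Reliable and Probably Useful Learning}

Let $H$ be a family of classifiers $X\to\{0,1\}$. The learner sees a stream of independent unlabeled points from an unknown distribution $D$, and asks queries about an unknown $h\in H$. It outputs a classifier that is allowed to abstain. It is an \emph{RPU-learner} \cite{RS} if, for all $D$ and $h$, the output is
\begin{enumerate}
\item \emph{reliable}: it always agrees with $h$ wherever it does not abstain; and
\item \emph{probably useful}: the probability that it abstains on a set of $D$-mass greater than $\eps$ is less than $\delta$.
\end{enumerate}

\subsection{Enriched Queries}\label{sec:queries}

A query set $Q$ is a finite collection of oracles that includes the label oracle. Each oracle assigns to a hypothesis and a tuple of points a nonempty set of valid answers from a finite alphabet. A \emph{response} $q$ on $S\subseteq X$ lists one valid answer for every query on points of $S$. We write $Q_h(S)$ for the set of responses on $S$, and $q|_T$ for the restriction of $q$ to $T\subseteq S$. On a set of at most $s$ points, a response can be obtained with $b(s)$ queries in time $t(s)$, and every response can be encoded in $B(s)\ge s$ bits.

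Responses are \emph{fixed} if all those the learner obtains are restrictions of a single element of $Q_h(X)$, which the adversary picks arbitrarily before the stream is drawn. This is what justifies the independence step in the proof of \cite[Theorem 3.3]{HKLM}. We assume it until Section \ref{sec:adaptive}.

\subsection{Inference}

Let $I(q)$ be the set of points on which all hypotheses consistent with the response $q$ agree. Since $h$ is among these hypotheses, inferred labels are correct. An \emph{inference rule} $R$ assigns to each response $q$ on $S$ a set $I_R(q)$ with $S\subseteq I_R(q)\subseteq I(q)$. The \emph{trivial} rule is $I_R=I$. As in the proof of \cite[Theorem 3.5]{HKLM}, rules are monotone: $I_R(q|_T)\subseteq I_R(q)$. For a response on at most $s$ points, testing whether $x\in I_R(q)$ takes time $T_{I_R}(s)$.

\subsection{Bounded Memory}

The learner may query only points that it currently stores. Its memory is the number of stored points plus the number of stored bits. As in \cite{HKLM}, its actions may depend on free counters of the samples and queries so far, and we do not charge for scratch space inside the given routines for querying, inference, and compression.

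\subsection{Related Work}

\subsubsection{Bounded Memory Active Learning}

The model, the notion of an LCS, and the theorem are due to HKLM \cite{HKLM}, as is the idea of merging each new batch into a compressed set. Their proof is the only earlier one we know. The plan of repeatedly querying a small batch of uninferred points comes from KLMZ \cite{KLMZ}, whose algorithm for halfplanes also processes both labels in one batch. HKLM remark that their unbounded-memory learner can alternatively be derived from KLMZ's inference dimension. That route replaces their passive bound, but one must still control the waiting time of rejection sampling. Fixed blocks remove this step.

\subsubsection{Symmetrization and Drift}

Our probabilistic tools are classical, and we prove what we use of them. Lemma \ref{lem:loo} is a leave-one-out argument. KLMZ use such a symmetrization to build their weak learner, and in geometric optimization it is known as the sampling lemma \cite{Clarkson,GW}. Iterating an expected contraction and applying Markov's inequality is the proof of the multiplicative drift theorem given by Doerr and Goldberg \cite{DG}. Lemma \ref{lem:union} is the usual compression bound with side information \cite{LW,FW}. Our contribution to the main proof is the block learner, to which symmetrization and drift apply directly.

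\section{Lossless Sample Compression}\label{sec:LCS}

\begin{definition}[Lossless Compression Scheme \cite{HKLM}]\label{def:LCS}
The class $(X,H)$ has an LCS of size $k$ with respect to $Q$ and $R$ if the following holds. Whenever $h\in H$ is constant on $S\subseteq X$ and $q\in Q_h(S)$, there is a set $W\subseteq S$ with
\[
|W|\le k\qquad\text{and}\qquad I_R(q|_W)=I_R(q).
\]
We write $T_C(s)$ for the time needed to find $W$ when $|S|\le s$.
\end{definition}

Fix the target $h$ and the adversary's response $q$. For a finite set $S$ with negative part $S^0$ and positive part $S^1$, the region left uncovered by $S$ is
\[
U(S)=X\setminus\bigl(I_R(q|_{S^0})\cup I_R(q|_{S^1})\bigr).
\]
Compress $S^0$ and $S^1$ separately, and call the union of the results the \emph{core} $K(S)\subseteq S$. The definitions give three facts:
\begin{enumerate}
\item[(a)] $U(S)$ contains no point of $S$;
\item[(b)] if $T\subseteq S$, then $U(S)\subseteq U(T)$;
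\item[(c)] $|K(S)|\le 2k$ and $U(K(S))=U(S)$.
\end{enumerate}
We first show that a small random batch covers much of any distribution.

\begin{lemma}\label{lem:loo}
If $S$ consists of $m$ independent draws from a distribution $\nu$ on $X$, then
\[
\E\,\nu(U(S))\le\frac{2k}{m+1}.
\]
\end{lemma}

\begin{proof}
Draw $x_0,\dots,x_m$ independently from $\nu$. Let $Z$ be the set of all these points and $Z_j=\{x_i:i\ne j\}$. Choose at most $2k$ indices whose points form $K(Z)$. Every other index $j$ has $K(Z)\subseteq Z_j$, so $U(Z_j)\subseteq U(Z)$ by (b) and (c), and $x_j\notin U(Z_j)$ by (a). Thus at most $2k$ of the $m+1$ events $x_j\in U(Z_j)$ occur. Each of them has probability $\E\,\nu(U(S))$.
\end{proof}

We apply the lemma to the distribution of the point kept from a block.

\begin{theorem}[Bounded Memory Active Learning]\label{thm:main}
Suppose $(X,H)$ has an LCS of size $k$ with respect to $Q$ and $R$. With fixed responses, Algorithm \ref{alg} is an RPU-learner for $(X,H)$. In the worst case it uses
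\[
O\Bigl(b(6k)\log\frac1{\eps\delta}\Bigr)\text{ queries},\qquad
O(B(6k))\text{ memory},\qquad
O\Bigl(\frac k\eps\log\frac1{\eps\delta}\Bigr)\text{ samples},
\]
and time
\[
O\Bigl(\Bigl(t(6k)+T_C(5k)+\frac{k\,T_{I_R}(k)}{\eps}\Bigr)\log\frac1{\eps\delta}\Bigr).
\]
The hidden constants are absolute.
\end{theorem}

\begin{proof}
The output gives only inferred labels, so it is reliable. It abstains exactly on $U(C)$, whose mass we now bound.

\emph{One round.} Condition on the history before a round. Let $U=U(C)$ be the uncovered region at its start, and $U'$ the uncovered region at its end. The round replaces $C$ by $K(C\cup S)$, so (c) and (b) give
\begin{equation}\label{eq:shrink}
U'=U(C\cup S)\subseteq U\cap U(S).
\end{equation}
Suppose $u=D(U)>\eps$. The $m$ kept points are chosen from independent blocks by the same rule, so they are independent with a common distribution $\nu$. A kept point lies in $A\subseteq U$ exactly when its block meets $U$ and first does so in $A$. Since $(1-u)^\ell\le e^{-2}<1/3$,
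\[
\nu(A)=\sum_{j=0}^{\ell-1}(1-u)^jD(A)=\bigl(1-(1-u)^\ell\bigr)\frac{D(A)}u\ \ge\ \frac23\cdot\frac{D(A)}u
\qquad\text{for all }A\subseteq U.
\]
Take $A=U'$, and use \eqref{eq:shrink} and then Lemma \ref{lem:loo} with $m=4k$:
\begin{equation}\label{eq:drift}
\E\,D(U')\le\frac{3u}2\,\E\,\nu(U(S))\le\frac{3u}4.
\end{equation}

\emph{All rounds.} Let $u_i$ be the uncovered mass after $i$ rounds. Put $Y_i=u_i$ if $u_i>\eps$, and $Y_i=0$ otherwise. If $Y_i=0$, then $Y_{i+1}=0$ by \eqref{eq:shrink}. If $Y_i>0$, then \eqref{eq:drift} applies. Hence $\E Y_{i+1}\le\frac34\E Y_i$, and by Markov's inequality
\[
\Pr[u_n>\eps]\le\frac{\E Y_n}{\eps}\le\frac{(3/4)^n}{\eps}<\frac{e^{-n/4}}{\eps}\le\delta.
\]

\emph{Resources.} A round reads $4k\ell$ points and tests each against at most two sets of size at most $k$. It obtains one response on at most $6k$ points and compresses two sets of size at most $5k$. Multiplying by $n$ gives the sample, query, and time bounds. The learner stores $C$, $S$, and the current stream point, which is at most $6k+1$ points. It also stores $O(B(6k))$ bits of answers, and one bit recording whether the current block has supplied its point. The sample counter determines the round, the block, and the position within the block.
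\end{proof}

For comparison, \cite[Theorem 3.5]{HKLM} has the same query bound, memory $O(B(7k))$, and time
\[
O\Bigl(\Bigl(t(7k)+T_C(7k)+\frac{k\,T_{I_R}(k)\log(k/(\eps\delta))}{\eps}\Bigr)\log\frac1{\eps\delta}\Bigr).
\]

\section{Adaptive Responses}\label{sec:adaptive}

Theorem \ref{thm:main} does not rely on this section. We now allow \emph{adaptive} responses: the new answers in a round may be any valid ones, chosen with knowledge of everything seen so far. We write $U_q$ for $U$ to show which response is meant.

\subsection{Larger Batches Suffice}

Leaving out a point may now change the answers on the others, so Lemma \ref{lem:loo} needs a substitute.

\begin{lemma}\label{lem:union}
If $S$ consists of $m=6(B(2k)+6k+2)$ independent draws from $\nu$, then
\[
\E\max_{q\in Q_h(S)}\nu(U_q(S))\le\frac12.
\]
\end{lemma}

\begin{proof}
It suffices to show that the maximum exceeds $1/4$ with probability at most $1/4$. Suppose $\nu(U_q(S))>1/4$. Choose $2k$ indices whose set of points $T$ contains the core. By (a)--(c), $U_q(T)=U_q(S)$, and this region contains none of the other $m-2k$ draws.

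Now fix $2k$ indices and condition on their points $T$. The region $U_q(T)$ depends only on $q|_T$, so it has at most $2^{B(2k)}$ possible values. The other draws all miss a given region of mass above $1/4$ with probability at most $(3/4)^{m-2k}$. The probability in question is therefore at most
\[
2^{B(2k)}\binom m{2k}\Bigl(\frac34\Bigr)^{m-2k}
\le 2^{B(2k)}\,8^{2k}\Bigl(\frac18+\frac34\Bigr)^m
\le 2^{B(2k)+6k-m/6}=\frac14,
\]
by the binomial theorem and $(7/8)^6<1/2$.
\end{proof}

\begin{theorem}\label{thm:adaptive}
Suppose $(X,H)$ has an LCS of size $k$ with respect to $Q$ and $R$. With batch size $m=6(B(2k)+6k+2)$, Algorithm \ref{alg} is an RPU-learner against adaptive responses. It uses $O(b(m+2k)\log\frac1{\eps\delta})$ queries, $O(B(m+2k))$ memory, and time
\[
O\Bigl(\Bigl(t(m+2k)+T_C(m+k)+\frac{m\,T_{I_R}(k)}{\eps}\Bigr)\log\frac1{\eps\delta}\Bigr).
\]
\end{theorem}

\begin{proof}
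Each round uses a single response on $C\cup S$ that extends the stored one, so \eqref{eq:shrink} still holds. Repeat the proof of Theorem \ref{thm:main}, using Lemma \ref{lem:union} for the last inequality in \eqref{eq:drift}.
\end{proof}

The three applications in \cite{HKLM} do not need such large batches. Same-leaf queries and comparisons have unique answers, so Theorem \ref{thm:main} applies. For rectangles in $\mathbb R^d$ with odd-one-out queries, positive points infer their bounding box and negative points infer a union of axis-parallel halfspaces. Every $U_q(S)$ is then a difference of two boxes, and these sets have VC dimension $O(d)$. The $\eps$-net theorem \cite{HW} says that, with probability at least $3/4$, a sample of $O(v)$ independent points meets every set of mass above $1/4$ in a family of VC dimension $v$. By (a), the conclusion of Lemma \ref{lem:union} holds here with $m=O(d)$.

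\subsection{The Constants Must Depend on the Class}

The next example rules out a bound of $O(b(6k)\log\frac1{\eps\delta})$ with an absolute constant when responses are adaptive, even for learners with unlimited memory.

\begin{proposition}\label{prop:lower}
For every $N\ge2$ there are a finite class and a query set with $b(s)\le2s$ and an LCS of size $2$ for the trivial rule, such that every RPU-learner against adaptive responses needs at least $(1-\eps)N$ queries.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the set of sequences of distinct elements of $[N]$, including the empty one, and let $X=[N]\sqcup\Sigma$. The class consists of $h_*\equiv1$ and one classifier $h_\sigma$ for each $\sigma\in\Sigma$. The latter equals $1$ exactly on the entries of $\sigma$ and at the point $\sigma$, which serves only to make the classifiers distinct. Besides labels there is one oracle, which takes a single point $x$:
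\begin{itemize}
\item under $h_\sigma$, if $x$ is an entry of $\sigma$, the answer is the prefix of $\sigma$ ending in $x$;
\item under $h_*$, if $x\in[N]$, every sequence in $\Sigma$ ending in $x$ is a valid answer;
\item in all other cases the answer is the name of the target.
\end{itemize}
There are two queries per point, so $b(s)\le2s$.

For any response on a nonempty set, we find at most two points that leave the same hypotheses consistent. If some answer is a name, that point determines the target. If two answers are sequences and neither is a prefix of the other, those two points force $h_*$. Otherwise all answers are prefixes of a longest one, $\tau$. The point with answer $\tau$ leaves exactly $h_*$ and the $h_\sigma$ with $\sigma$ extending $\tau$, and each of these is consistent with the whole response. This gives an LCS of size $2$.

Let $D$ be uniform on $[N]$ and let the target be $h_*$. The adversary lists the distinct points queried so far, in order of first query, and answers the new oracle at $x$ with the prefix of this list ending in $x$. If $\sigma$ is the final list, the entire run is also valid for the target $h_\sigma$. The two targets disagree at every point of $[N]$ outside $\sigma$, so a reliable learner must abstain at all such points. After fewer than $(1-\eps)N$ queries, they have mass greater than $\eps$.
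\end{proof}

In this example $B(2k)=O(N\log N)$. For constant $\eps$ and $\delta$, the query bound of Theorem \ref{thm:adaptive} is thus within a factor $O(\log N)$ of optimal on this class.

\section{Further Directions}\label{sec:further}

\subsection{Weakening Lossless Compression}

Lemma \ref{lem:loo} needs only that the core cover the sample itself. Losslessness is essential in just one place, equation \eqref{eq:shrink}, where it ensures that forgetting points never undoes progress. Could a version of \eqref{eq:shrink} that holds only on average be enough? This may bear on the question of KLMZ, which we do not resolve, of whether finite inference dimension suffices for bounded memory.

\subsection{Adaptive Responses with Short Answers}

Proposition \ref{prop:lower} uses a very large answer alphabet. For a constant number of oracles with constant input size and binary answers, Theorem \ref{thm:adaptive} uses batches of size polynomial in $k$. We do not know whether batches of size $O(k)$ always suffice in that setting.

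\end{document}
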